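# A converse to dual ascent: pace-free methods over time-varying graphs solve only minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which problems agents can solve over time-varying graphs when they know nothing about the timing of their links. We consider time-invariant methods with continuous updates, arbitrary memory, and a graph-independent fixed point at which all messages agree. Such a method is *pace-free* if the number of connectivity periods it needs is bounded independently of how long the periods last. Dual ascent is pace-free for smooth strongly convex costs.

We prove a converse: whatever a pace-free method computes, its limit message minimizes a sum of local costs. The costs are real on any finite set of instances and take values in an ordered field in general. For agents with arbitrary positive weights, and limit messages that depend smoothly on those weights, we deduce a dichotomy. Nondegenerate equations formed by a common smooth map and small private gradients admit a pace-free method if and only if the common map is locally the gradient of a strongly convex or concave function. In particular, no finite message length suffices for saddle-point problems.

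If a smooth method is only required to converge linearly with network-independent tuning, well-conditioned quadratic saddle-point problems with blocks of sizes $p_1,p_2$ need exactly $p_1+p_2+p_1p_2$ numbers per message.

## I. Introduction

Sensor networks, power systems and learning platforms ask agents to agree on a quantity that depends on everyone's data, using links that come and go. Most of the literature concerns one such quantity, the solution of

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n m_if_i(x),\tag{1}$$

where agent $i$ has a weight $m_i>0$ and a private cost $f_i$. Saddle points and zeros of sums of monotone maps look like routine extensions. In this paper we show that, for a broad class of methods that are insensitive to the timing of the network, there is nothing to extend to: every such method minimizes a sum of local costs.

Linear convergence for (1) over time-varying graphs was obtained by DIGing [2]. Maros and Jaldén [1] then observed that the dual of (1) has a graph-independent formulation. Their dual method, PANDA, exchanges only $p$ numbers per iteration. Later work optimized the tuning of linear methods [3] and determined the optimal complexity of minimization [4] and of monotone variational inequalities [5]. These methods are tuned to a bound on how fast the network mixes. Theorem 1 of [1] states more, namely a step-size and a contraction per connectivity period that do not depend on the length $B$ of the period. This fails for PANDA (Section VI), but it raises the question of when such a guarantee is possible.

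It is possible for averaging [6]. Plain dual ascent also converges without any bound on $B$ [7], [8]. On *fixed* undirected graphs, saddle-point problems can be solved with a step-size that ignores the spectral gap [9]. Existing structural results concern other models. Finite automata on fixed graphs are studied in [10]. With unrestricted messages, every function of the input frequencies can be computed on dynamic networks [11]. A canonical form for two-state linear methods is given in [12]. To our knowledge, no earlier result derives an objective function from the convergence of a distributed method.

We prove three results, for the methods described in the abstract.

1. The limit message of every pace-free method minimizes a sum of local costs. We assume no linearity, differentiability or memory bound, and nothing about the task.
2. Among smooth nondegenerate equations with private gradient perturbations, only convex minimization (up to sign) admits a pace-free method with a finite, smoothly varying limit message. Exchanging Hessians or any finite number of derivatives does not help. As in [13], smoothness serves to exclude packing many numbers into the digits of one.
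3. If the rate may depend on the network in any way but the tuning may not, smooth methods for quadratic saddle-point problems need messages of quadratic length. We find the length exactly.

The last two results quantify over all positive weights. Methods with clocks, with history-dependent limit states, or tuned to a known $B$ are outside our scope.

Several ideas come from other fields. Minimizers of sums are called *elicitable* in statistics, where the convexity of their level sets goes back to Osband; see [14]. Lemma 2 below is the consistency axiom of Young [15]. Obtaining a potential from the absence of perpetual motion, by a separation argument, follows Feinberg and Lavine's treatment of thermodynamics [16].

Section II gives the intuition, the assumptions and the statements. Sections III–V contain the proofs. Section VI gives the example concerning PANDA, and Section VII concludes.

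## II. Algorithms

### A. Intuition

Dual ascent with mixing matrices $W(k)=(w_{ij}(k))$ starts from $y(0)=0$ and iterates

$$x_i(k)=\nabla f_i^*(y_i(k)),\qquad y_i(k+1)=y_i(k)-c\Big(x_i(k)-\sum_jw_{ij}(k)x_j(k)\Big),\tag{2}$$

where $f_i^*$ is the convex conjugate. A group of agents that is cut off conserves the weighted sum of its gradients while it comes to agreement. Two agents of equal weight with constant Hessians $J_+,J_-$, resting at $v$ and $w$, therefore meet at $(J_++J_-)^{-1}(J_+v+J_-w)$.

Take two such pairs, resting at $x$ and $-x$, and let them exchange partners. The new pairs settle at

$$\pm(J_++J_-)^{-1}(J_+-J_-)x .$$

For positive definite Hessians, repeating the exchange drives $x$ to zero. For the saddle functions $\frac12x_1^2\pm x_1x_2-\frac12x_2^2$, the matrix is a rotation by a right angle. If a method equilibrates pairs according to the same conservation law, the four agents circle forever.

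A general method need not obey this law, and it may transmit much more than $x$. We will show that correctness alone determines what happens when groups merge, and that perpetual motion is avoided only when there is an objective function.

### B. Formal statements

A *network* consists of $n$ agents with weights $m_i>0$ and data $u_i$ from a set $\mathcal U$. An agent of integer weight behaves like that many identical agents with common links. We use the inner product $\langle v,w\rangle=\sum_im_iv_i^Tw_i$, and $\Pi$ denotes the orthogonal projector onto consensual vectors.

A *mixing matrix* is a nonnegative $W$ with $W\mathbf 1=\mathbf 1$ and $m^TW=m^T$. It satisfies $\|W\|\le1$, and for equal weights it is doubly stochastic. The *clique matrix* of a partition of the agents takes the weighted average within each part. It is an orthogonal projector. For $\delta<1$, a *$\delta$-window* is an interval of rounds whose matrix product $P$ satisfies $\|P-\Pi\|\le\delta$. The joint spectrum assumption of [1], [2] says that any $B$ consecutive rounds form a $\delta$-window.

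The *composition* of a group of agents is the vector $\alpha$ with entries $\alpha_u=\sum_{i:u_i=u}m_i$. A *task* assigns an answer $X(\alpha)\in\mathbb R^p$ to each composition.

A *method with messages of length $q$* assigns to each $u\in\mathcal U$ a metric state space, an initial state, and continuous maps $g_u,\Phi_u,h_u$. Agent $i$ sends $a_i(k)\in\mathbb R^q$, outputs $h_{u_i}(s_i(k))$, and updates its state as follows:

$$a_i(k)=g_{u_i}(s_i(k)),\qquad s_i(k+1)=\Phi_{u_i}\Big(s_i(k),\sum_jw_{ij}(k)a_j(k)\Big).\tag{3}$$

The dependence on $u$ is arbitrary, so local computation is unrestricted.

**Assumption 1 (Graph-independent fixed point).** For every composition $\alpha$ there are a *limit message* $a(\alpha)$ and states $\sigma_u(\alpha)$, for $\alpha_u>0$, such that

$$g_u(\sigma_u(\alpha))=a(\alpha),\qquad \Phi_u(\sigma_u(\alpha),a(\alpha))=\sigma_u(\alpha),\qquad h_u(\sigma_u(\alpha))=X(\alpha).$$

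This is the fixed-point requirement of [3]. DIGing, PANDA and (2) all satisfy it.

**Assumption 2 (Progress is counted in windows).** For every network, $\delta<1$ and $\varepsilon>0$ there is an $M$ with the following property. On any sequence that begins with $M$ consecutive $\delta$-windows, every $s_i$ is within $\varepsilon$ of $\sigma_{u_i}(\alpha)$ from the end of those windows onward. Here $\alpha$ is the composition of the network.

The number $M$ may depend on $n$, the weights and the data in any way, and no rate is required. We call a method satisfying Assumptions 1 and 2 *pace-free*.

**Theorem 1 (Pace-free methods minimize a sum).** *Let a pace-free method solve any task. Then $X(\alpha)$ is a function of $a(\alpha)$. For every finite set $\mathcal B$ of compositions there are real local costs $F_u$ such that*

$$\{a(\alpha)\}=\operatorname*{arg\,min}_{b\in a(\mathcal B)}\ \sum_u\alpha_uF_u(b)\qquad\text{for all }\alpha\in\mathcal B.\tag{4}$$

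*With costs in an ordered field containing $\mathbb R$, (4) holds for the set of all compositions at once.*

Theorem 1 allows a method to solve some other problem by minimizing over a longer message. The next theorem rules this out for equations.

Let $\psi$ be a $C^\infty$ map from a neighborhood of $x_0\in\mathbb R^p$ to $\mathbb R^p$, with $\psi(x_0)=0$ and $D\psi(x_0)$ invertible. Take a closed ball $\mathbb B$ centered at $x_0$ and a number $\eta>0$. In the task $\mathcal T(\psi,\mathbb B,\eta)$, the data are smooth functions $f_u$ with $\|f_u\|_{C^2(\mathbb B)}<\eta$, and the answer is the solution in $\mathbb B$ of

$$\sum_u\alpha_u\big(\psi(x)+\nabla f_u(x)\big)=0.\tag{5}$$

We consider only $\mathbb B$ and $\eta$ for which this solution is always unique, interior and nondegenerate. This holds when $\mathbb B$, and then $\eta$, are small.

**Theorem 2 (Only convex minimization).** *The following are equivalent.*

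*(i) For some $\mathbb B$, $\eta$ and finite $q$, the task $\mathcal T(\psi,\mathbb B,\eta)$ is solved by a pace-free method whose limit message, for each finite list of data, is $C^\infty$ on a dense open set of compositions.*

*(ii) Near $x_0$, $\psi$ is the gradient of a strongly convex or a strongly concave function.*

*Under (ii), dual ascent solves the task with $q=p$.*

Saddle-point problems are the case $\psi=\nabla f_0$ with $f_0$ strongly convex–strongly concave. The theorem also excludes every strongly monotone $\psi$ with $D\psi(x_0)$ non-symmetric, however slightly, even though all agents know $\psi$.

Finally we drop the uniformity in Assumption 2. Call a state of the network *valid* if it is a limit of states reachable from the initial state.

**Assumption 3 (Network-independent linear convergence).** The state spaces are Euclidean. The maps $g_u,\Phi_u,h_u$ are smooth, and so is $\sigma$ for each finite list of data. For every $u_1,\dots,u_n$, every $\delta<1$, and all compact sets of weights and states, there are $C$ and $\lambda<1$ such that

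$$\|s(k)-\sigma\|\le C\lambda^k\|s(0)-\sigma\|$$

whenever the weights and the valid state $s(0)$ lie in those sets and $\|W(k)-\Pi\|\le\delta$ for all $k$.

**Theorem 3 (Exact message length).** *Let $p=p_1+p_2$ and $\Sigma=\operatorname{diag}(I_{p_1},-I_{p_2})$. Consider finding the saddle point of $\sum_u\alpha_u(\frac12x^TJ_ux-b_u^Tx)$, where $J_u$ is symmetric, $\|J_u-\Sigma\|<1/5$ and $\|b_u\|<1$. The least message length of a method satisfying Assumptions 1 and 3 is $p+p_1p_2$.*

All impossibility proofs below use undirected graphs only.

## III. Proof of Theorem 1

We first determine what happens when groups merge. We then turn a failure of (4) into a network that never settles.

### A. Merging groups

Scaling all weights does not change (3). Hence $\sigma(t\alpha)=\sigma(\alpha)$ for $t>0$. A group of composition $\beta$ is *at rest* if each of its agents is in the state $\sigma_{u_i}(\beta)$.

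**Lemma 1 (Merging).** *Let Assumption 1 hold together with Assumption 2 or 3. If groups of compositions $\beta_1,\dots,\beta_l$ are at rest and are joined into one clique, the state of each agent $i$ converges to $\sigma_{u_i}(\beta_1+\dots+\beta_l)$.*

*Proof.* From the initial state, run the groups as separate cliques for $T$ rounds, and then use $\Pi$ for $k$ rounds. As $T\to\infty$, the state at time $T$ tends to the configuration in the statement. That configuration is therefore valid, which settles the case of Assumption 3.

Under Assumption 2, the first $T+1$ rounds form a $0$-window, and so does each later round. For $k\ge M$, the state at time $T+k$ is thus within $\varepsilon$ of the claimed limit, with $M$ independent of $T$. Fix $k$, let $T\to\infty$, and use continuity. ∎

**Lemma 2 (Equal messages).** *Under the same assumptions, suppose $a(\beta)=a(\beta')$. Then $\sigma_u(\beta+\beta')=\sigma_u(\beta)$ whenever $\beta_u>0$. Consequently, the level sets of $a$ are convex cones, and $X$ and each $\sigma_u$ (where defined) are constant on them.*

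*Proof.* Join the two groups at rest. All messages agree, so no state changes. Now apply Lemma 1. ∎

### B. Constructing a perpetual motion

Condition (4) is a finite system of strict linear inequalities in the unknowns $F_u(b)$. Suppose it has no solution. By Gordan's alternative, there are numbers $t_{\beta,b}\ge0$, not all zero, indexed by $\beta\in\mathcal B$ and $b\in a(\mathcal B)\setminus\{a(\beta)\}$, such that

$$\sum_{\beta,b}t_{\beta,b}\ \beta\otimes(e_b-e_{a(\beta)})=0 .$$

Here the $e_b$ are coordinate vectors. For distinct messages $b',b$, put $\beta_{b'\to b}=\sum_{\beta:\,a(\beta)=b'}t_{\beta,b}\,\beta$. The identity becomes

$$\sum_{b'}\beta_{b'\to b}=\sum_{b''}\beta_{b\to b''}=:\alpha^b .\tag{6}$$

By Lemma 2, $a(\beta_{b\to b''})=b$ and $a(\alpha^b)=b$ whenever these compositions are nonzero.

For each datum $u$, equation (6) says that the $u$-components form a circulation on the set of messages. Decompose it into weighted directed cycles. For each cycle, place one agent with datum $u$ and the cycle's weight at each of its vertices.

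Time is divided into *stages* $t=0,1,\dots$, each lasting at least one round. During a stage, the agents at the same vertex form a clique. Between stages, every agent advances one step along its cycle. The clique at $b$ always has composition $\alpha^b$, and those of its members that came from $b'$ have composition $\beta_{b'\to b}$.

Let $z_t$ be the configuration in which all cliques of stage $t$ are at rest. In $z_t$, the agents about to move from $b'$ to $b$ form a group at rest, by Lemma 2. By Lemma 1 and (6), running stage $t+1$ indefinitely takes $z_t$ to $z_{t+1}$ in the limit. Stage $0$ likewise takes the initial state to $z_0$. Continuity and induction give:

(∗) Each $z_t$ is a limit of states reached from the initial state by running stages $0,\dots,t$ for suitable finite durations.

The schedule of cliques has some period $T$. Restrict attention to one connected component of the union of its graphs. This component evolves as a network of its own.

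Clique matrices are idempotent, so their product over $T$ stages does not depend on the durations. If this product of orthogonal projectors preserves the norm of a vector, every factor fixes that vector, which is then consensual. Each period is therefore a $\delta$-window, for one $\delta<1$ and all durations.

By Assumption 2 and (∗), $z_t$ converges on this component as $t\to\infty$. Since $z_t$ is periodic, it is constant there. But every agent has different messages in $z_t$ and $z_{t+1}$. This contradiction proves (4).

Finally, every finite subsystem of the inequalities for all compositions has a real solution. By the compactness theorem, the whole system has a solution in an ordered field containing $\mathbb R$. ∎

*Remark.* If all agents have weight one, the multipliers can be taken to be integers and the cycles to have weight one. Theorem 1 therefore also holds when only unweighted networks and doubly stochastic matrices are considered.

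## IV. Proof of Theorem 2

### A. Proof structure

Subsection B proves that (ii) implies (i). For the converse, Theorem 1 supplies costs on finite sets, with no regularity. Subsection C passes to a convex limit, and Subsection D extracts a smooth symmetry property from it. Subsection E uses this symmetry to discard, one order at a time, the information about higher derivatives that a finite message could contain. What remains forces the Jacobian of (5) to be symmetric and definite.

### B. Dual ascent is pace-free

Convergence of (2) on recurrently connected undirected graphs is due to Wu and Lu [8]. We need a uniform version.

**Lemma 3 (Dual ascent).** *Let the $f_i$ be $\mu$-strongly convex with $L$-Lipschitz gradients, and let $0<c\le\mu/2$. Then (2) is pace-free. In a round with $\|W-\Pi\|\le\delta$, the dual optimality gap contracts by the factor $1-c(1-\delta)/L$.*

*Proof.* The iterates stay in $\{y:\Pi y=0\}$. The function $G(y)=\sum_im_if_i^*(y_i)$ has gradient $x$, is $1/\mu$-smooth, and is $1/L$-strongly convex. Its constrained minimizer, $y_i^\star=\nabla f_i(x^\star)$, is the fixed point required by Assumption 1. Put

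$$\mathcal E=\langle x,(I-W)x\rangle=\tfrac12\sum_{i,j}m_iw_{ij}\|x_i-x_j\|^2 .$$

Jensen's inequality gives $\|(I-W)x\|^2\le2\mathcal E$, so

$$G(y(k+1))\le G(y(k))-\tfrac c2\,\mathcal E(k).\tag{7}$$

The stated contraction follows from $\mathcal E\ge(1-\delta)\|x-\Pi x\|^2$ and $G(y)-G(y^\star)\le\frac L2\|x-\Pi x\|^2$.

For Assumption 2, fix a feasible $\bar y\ne y^\star$. Its primal vector $\bar x$ is not consensual. Let $3r$ be the least distance between distinct values $\bar x_i$. Let $\theta(k)$ be the sum of $m_iw_{ij}(k)$ over the pairs with $\bar x_i\ne\bar x_j$. Define

$$V(y)=G(y)-G(\bar y)-\langle\bar x,y-\bar y\rangle\ge\|y-\bar y\|^2/(2L).$$

Choose $v>0$ so that $V\le2v$ implies $\|x_i-\bar x_i\|\le r$ for all $i$. While $V\le2v$, we have $\theta\le2\mathcal E/r^2$, and hence

$$V(y(k+1))-V(y(k))\le c\sum_{i,j}m_iw_{ij}(\bar x_j-\bar x_i)^Tx_j\le C\,\mathcal E(k).$$

Consider a $\delta$-window that starts with $V<v$. Either $\sum_k\mathcal E(k)>v/C$, or $V\le2v$ throughout the window.

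In the second case, let $e$ be the indicator of the agents sharing one value of $\bar x$. Then $\|(W(k)-I)e\|\le C'\theta(k)$. Telescoping the window's product $P$ gives

$$(1-\delta)\|e-\Pi e\|\le\|Pe-e\|\le 2C'r^{-2}\sum_k\mathcal E(k).$$

In both cases, (7) shows that $G$ decreases by a positive amount that does not depend on the window.

The feasible points with $G(y^\star)+\varepsilon\le G(y)\le G(0)$ form a compact set. It is covered by finitely many of the neighborhoods $\{V<v\}$. A bounded number of windows therefore brings the gap below $\varepsilon$. ∎

Assume (ii). After a change of sign, $\psi=\nabla f_0$ with $f_0$ strongly convex. Let $Q_0$ be the quadratic Taylor polynomial of $f_0$ at $x_0$. Let $\omega$ be a cutoff supported in $\mathbb B$ and equal to one on the concentric ball of half the radius. If $\mathbb B$ has radius $r$, the functions

$$Q_0+\omega\cdot(f_0+f_u-Q_0)$$

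have Hessians within $O(r+\eta/r^2)$ of $\nabla^2Q_0$ on all of $\mathbb R^p$. For small $r$, and then small $\eta$, Lemma 3 applies to them, and the solution of (5) lies where $\omega=1$. The limit message $X(\alpha)$ is smooth. This proves (i).

### C. Passing to a convex limit

Assume (i). For $p=1$, (ii) is automatic, so let $p\ge2$.

Let $\mathcal P$ be the space of polynomials of degree at most $d=q+2$, modulo constants. As data, take the vertices of a small simplex around $0$ in $\mathcal P$. The map $\alpha\mapsto(\sum_u\alpha_u,\sum_u\alpha_uf_u)$ identifies their positive compositions with an open cone in $E=\mathbb R\times\mathcal P$. For $\alpha=(t,f)$, let $J_\alpha$ be the Jacobian of $t\psi+\nabla f$ at its zero $X(\alpha)$. Then

$$dX_\alpha(t',f')=-J_\alpha^{-1}(t'\psi+\nabla f')(X(\alpha)).\tag{8}$$

It suffices to prove that every $J_\alpha$ is symmetric and definite. Indeed, taking $t=1$ and $f$ linear then shows the same for $D\psi$ near $x_0$, which is (ii).

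Suppose otherwise. There is then a nonempty open set $O$ on which no $J_\alpha$ is symmetric and definite, and on which $a$ is smooth with constant rank. Put $K_\alpha=\ker da_\alpha$. The level sets of $a$ are convex by Lemma 2, and they are submanifolds. They are therefore locally the affine spaces $\alpha+K_\alpha$. We have

$$\operatorname{codim}K_\alpha\le q,\qquad \alpha\in K_\alpha,\qquad dX_\alpha(K_\alpha)=0 .$$

Call a linear subspace $A\subset E$ *admissible* if

$$K_\alpha\subset A\quad\text{and}\quad dX_\alpha(A)=\mathbb R^p$$

on some nonempty relatively open set $O_A\subset A\cap O$. By (8), $E$ is admissible. **Fix an admissible $A$ of least dimension.** From now on, balls, boundaries and derivatives are taken within $A$. Note that $K_\alpha\ne A$.

In an open ball $U\subset O_A$, the level sets of $a$ are the *fibers* $(\alpha+K_\alpha)\cap U$. A *wall* is a nonempty set $\partial C\cap U$ that is a union of fibers, where $C$ is closed and convex with nonempty interior.

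**Lemma 4 (Convex limit).** *Every open ball $U\subset O_A$ either contains a wall, or carries a finite, non-affine convex function $\Psi$ that is affine on each fiber.*

*Proof.* Choose a countable dense set $\mathcal D\subset U$ that is dense in each fiber it meets. Exhaust it by increasing finite sets $\mathcal D_R$. Apply Theorem 1 to $\mathcal D_R$ and put

$$\Psi_R(\alpha)=\max_b\Big(-\sum_u\alpha_uF_u(b)\Big).$$

This function is convex. It is affine on the convex hull of the points of $\mathcal D_R$ in any one fiber, because the same $b$ attains the maximum at all of them.

Let $U_0$ be the concentric closed ball of half the radius. For large $R$, its interior contains sample points with different messages. The maximizers are unique, so $\Psi_R$ is not affine on $U_0$. Subtract a supporting affine function and rescale, so that $\Psi_R\ge0$, $\Psi_R$ vanishes at the center, and $\max_{U_0}\Psi_R=1$.

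Pass to a subsequence that converges in $[0,\infty]$ at every point of $\mathcal D$. Let $C\supset U_0$ be the closed convex hull of the points with a finite limit. On $\operatorname{int}C$, the sequence is locally bounded and hence converges locally uniformly.

If $U\subset C$, the limit $\Psi$ is non-affine by the normalization. It is affine on the sampled fibers, and by continuity on all fibers.

Otherwise $\partial C$ meets $U$. Let $\beta,\beta'$ be sample points in one fiber. Then $\beta=s\beta'+(1-s)\beta''$ for some $s\in(0,1)$ and some $\beta''$ in the convex hull of that fiber's sample points. For large $R$, this gives $\Psi_R(\beta)\ge s\Psi_R(\beta')$. The limit is therefore finite at all sample points of the fiber or at none.

Thus each sampled fiber lies in $C$ or avoids $\operatorname{int}C$. The fiber through a point of $\partial C\cap U$ is a limit of fibers of both kinds, so it lies in $\partial C$. ∎

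### D. Establishing the symmetry

We will repeatedly shrink open sets, using the following fact. A semialgebraic map is smooth on each piece of a finite partition of its domain into submanifolds [18]. By Baire's theorem, a field of subspaces defined semialgebraically from finitely many smooth functions is therefore smooth on some nonempty open subset of any given open set.

A *section* of a field of subspaces is a smooth vector field with values in it.

**Lemma 5 (Symmetry).** *On some nonempty open subset of $O_A$ there is a smooth field of subspaces $K_\alpha\subset\mathcal K_\alpha\subsetneq A$ with the following property. At each $\alpha$ there are a subspace $H\supset\mathcal K_\alpha$ of codimension at most one in $A$, and a positive semidefinite form $S$ on $H$ with kernel $\mathcal K_\alpha$, such that every section $z$ of $\mathcal K$ satisfies*

$$Dz\,H\subset H,\qquad S(Dz\,v,w)=S(v,Dz\,w)\quad(v,w\in H).\tag{9}$$

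*Proof.* **Case 1: some nonempty open set meets no wall.** Work in that set, and start with $\mathcal K^0=K$.

Given $\mathcal K^j$, let $\mathcal S^j_\alpha$ be the cone of positive semidefinite matrices $S$ on $A$ such that $Sz=0$ and $S\,Dz$ is symmetric at $\alpha$ for all sections $z$ of $\mathcal K^j$. It is enough to impose these conditions on a frame. Put

$$\mathcal K^{j+1}_\alpha=\bigcap_{S\in\mathcal S^j_\alpha}\ker S\ \supset\ \mathcal K_\alpha^j,$$

and shrink the domain so that this field is smooth. The sequence stabilizes at some field $\mathcal K$. At each point, a sum of finitely many members of the final cone has kernel $\mathcal K_\alpha$. This gives (9) with $H=A$.

It remains to show that $\mathcal K\ne A$. Take $\Psi$ from Lemma 4 on a ball in the final domain. Its Hessian $D^2\Psi$ is a nonzero positive semidefinite matrix measure. The subdifferential of $\Psi$ is constant on fibers, so $D^2\Psi\,z=0$ for all sections of $K$.

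Suppose that $D^2\Psi\,z=0$ for all sections of $\mathcal K^j$. Differentiating in the sense of distributions gives

$$\sum_l(\partial_iz_l)\,\partial_l\partial_{i'}\Psi=-\sum_lz_l\,\partial_l\partial_i\partial_{i'}\Psi .$$

The right side is symmetric in $i,i'$. Hence the density of $D^2\Psi$ with respect to its trace lies in $\mathcal S^j_\alpha$ almost everywhere, and $D^2\Psi$ annihilates the sections of $\mathcal K^{j+1}$. By induction it annihilates those of $\mathcal K$. Since $D^2\Psi\ne0$, we get $\mathcal K\ne A$.

**Case 2: the union of the walls is dense.** A point of a wall is *regular* if its outer unit normal $\nu$ is unique. Almost every point is regular, and $\nu$ is continuous on the regular points.

Let $K\subset\mathcal K\subset\mathcal L$ be smooth fields. A wall $\partial C\cap U$ has *type* $(\mathcal K,\mathcal L)$ if it contains $(\alpha+\mathcal K_\alpha)\cap U$ for each of its points $\alpha$, and its regular normals annihilate $\mathcal L$. Every wall has type $(K,K)$.

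Choose an open set and fields on it such that the walls of that type are dense in the set, with $\dim\mathcal K+\dim\mathcal L$ maximal. These properties survive shrinking the set, and $\mathcal L\ne A$. We use maximality four times.

*Step 1: $\mathcal L$ is integrable.* For each wall of this type and each section $\ell$ of $\mathcal L$, we have $\ell\cdot\nabla1_C=0$ in $U$ as a distribution. The same then holds for Lie brackets of sections. By maximality, $\mathcal L$ is closed under brackets. Locally, therefore, $\mathcal L=\ker d\tau$ for a submersion $\tau$ into $\mathbb R^s$, with $s\ge1$. The same identity shows that the flows of sections of $\mathcal L$ preserve the walls.

*Step 2: $Dz$ acts on $\mathcal L^\perp$ as a scalar.* Let $z$ be a section of $\mathcal K$, and let $\alpha$ be a regular point with normal $\nu$. For small $t$, the function $\alpha'\mapsto\nu(\alpha'+tz(\alpha'))$ on the wall has a local maximum at $\alpha$. Its derivative vanishes on $\ker\nu$, so $\nu\circ Dz$ is a multiple of $\nu$.

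After shrinking, the common eigenvectors in $\mathcal L^\perp$ of these maps form finitely many smooth fields of subspaces, which meet pairwise in $0$. By continuity, the regular normals of a small piece of a wall near a regular point lie in just one of them. For one of the fields, such pieces are dense in an open set. By maximality, that field is all of $\mathcal L^\perp$.

Thus $d\tau\circ Dz=\chi_z\,d\tau$ for a smooth scalar function $\chi_z$. Differentiating $d\tau(z)=0$ gives

$$D^2\tau(z,\cdot)=-\chi_z\,d\tau .\tag{10}$$

*Step 3: $\mathcal K$ is the relative nullity [17] of the leaves of $\mathcal L$.* Put

$$\mathcal Z=\{v\in\mathcal L:D^2\tau(v,\mathcal L)=0\},$$

which is smooth after shrinking. By (10), $\mathcal Z\supset\mathcal K$.

A section $z$ of $\mathcal L$ lies in $\mathcal Z$ exactly when $D_\ell z\in\mathcal L$ for all sections $\ell$ of $\mathcal L$, or equivalently when $D_z\ell\in\mathcal L$ for all of them. For sections $z,z'$ of $\mathcal Z$, we thus have $D_{z'}z\in\mathcal L$ and

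$$D_\ell(D_{z'}z)=D_{z'}(D_\ell z)+D_{[\ell,z']}z\in\mathcal L .$$

Hence $D_{z'}z\in\mathcal Z$, so $\mathcal Z$ has affine leaves. By Step 1, the walls have type $(\mathcal Z,\mathcal L)$. Maximality gives $\mathcal Z=\mathcal K$.

*Step 4: constructing $S$.* Let $\Lambda_\alpha$ be the cone of $\lambda\in\mathbb R^s$ for which $\lambda\cdot D^2\tau$ is positive semidefinite on $\mathcal L_\alpha$.

At a regular point, write $\nu=\lambda\cdot d\tau$. A curve $\gamma$ through that point within a level set of $\tau$ stays in $C$. Hence $\lambda\cdot D^2\tau(\gamma',\gamma')=-\nu(\gamma'')\ge0$ at the point, and $\lambda\in\Lambda_\alpha$. After shrinking, maximality implies that $\Lambda_\alpha$ spans $\mathbb R^s$ at every point.

Fix $\alpha$ and a nonzero $\lambda$ in the interior of $\Lambda_\alpha$. Suppose $v\in\mathcal L_\alpha$ satisfies $\lambda\cdot D^2\tau(v,v)=0$. Since $\lambda$ is interior, the same holds for every member of $\Lambda_\alpha$. By semidefiniteness, $v\in\mathcal Z_\alpha=\mathcal K_\alpha$. So $\lambda\cdot D^2\tau$ is positive definite on $\mathcal L_\alpha/\mathcal K_\alpha$. Put

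$$\Theta=\lambda\cdot\tau+T\|\tau-\tau(\alpha)\|^2,\qquad H=\ker d\Theta_\alpha,\qquad S=D^2\Theta_\alpha|_H .$$

By (10), $D^2\Theta(z,\cdot)=-\chi_z\,d\Theta$ identically. In particular $S$ annihilates $\mathcal K_\alpha$, and for large $T$ it is positive definite on $H/\mathcal K_\alpha$. Step 2 gives $Dz\,H\subset H$. Differentiating the identity and evaluating on $v,w\in H$ gives

$$S(Dz\,v,w)=-D^3\Theta(z,v,w)-\chi_zS(v,w),$$

which is symmetric in $v,w$. ∎

### E. Applying the symmetry

For $2\le j\le d+1$, let $\mathcal W_j(\alpha)$ consist of the pairs $(0,f)$ for which the derivatives of $f$ of orders $1,\dots,j-1$ vanish at $X(\alpha)$. Then $\mathcal W_{d+1}=0$, and $\mathcal W_2\subset\ker dX$ by (8). The quotient $\mathcal W_j/\mathcal W_{j+1}$ is the space of homogeneous Taylor terms of degree $j$.

Shrink the domain so that all fields $\mathcal K\cap\mathcal W_j$ are smooth, and fix a point $\alpha$. Call $j$ *full* if every form of degree $j$ is the degree-$j$ term of an element of $\mathcal K_\alpha\cap\mathcal W_j$. Equivalently, $\mathcal K_\alpha+\mathcal W_j=\mathcal K_\alpha+\mathcal W_{j+1}$.

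Let $z$ be a section of $\mathcal K\cap\mathcal W_j$ whose degree-$j$ term at $\alpha$ is $P$. Differentiate the vanishing conditions at the moving point $X$. For $v\in A$, this shows that the polynomial $Dz\,v$ has no nonconstant terms of degree below $j-1$, and

$$\text{the term of degree }j-1\text{ of }Dz\,v\text{ is }-\partial_{dX(v)}P .\tag{11}$$

**Lemma 6 (Descent).** *The degree $2$ is full.*

*Proof.* The chain $\mathcal K_\alpha+\mathcal W_2\supset\dots\supset\mathcal K_\alpha+\mathcal W_{d+1}=\mathcal K_\alpha$ has $q+1$ inclusions. The codimension of $\mathcal K_\alpha$ in $E$ is at most $q$. So some $j\in[2,d]$ is full.

Suppose $j\ge3$ is full. Take any form $P$ of degree $j$ and a section $z$ as above. By (11), $Dz\,A\subset\mathcal W_{j-1}\subset\ker dX$. Applying (11) again gives $(Dz)^2A\subset\mathcal W_j$.

By (9), $Dz$ is self-adjoint on $H/\mathcal K_\alpha$, so it has the same range there as its square. Therefore

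$$Dz\,H\subset\mathcal W_j+\mathcal K_\alpha .$$

Since $dX(A)=\mathbb R^p$ and $p\ge2$, some $v\in H$ has $w=dX(v)\ne0$. It follows that $\partial_wP$ is the degree-$(j-1)$ term of an element of $\mathcal K_\alpha\cap\mathcal W_{j-1}$. Every form of degree $j-1$ equals $\partial_wP$ for some $P$. Thus $j-1$ is full, and the lemma follows by induction. ∎

By Lemma 6, for every symmetric matrix $Q$ there is a section $z$ of $\mathcal K\cap\mathcal W_2$ whose value at $\alpha$ has Hessian $Q$ at $X(\alpha)$. Equations (8) and (11) give

$$dX\circ Dz=J_\alpha^{-1}Q\;dX.\tag{12}$$

By (9), $Dz$ preserves $H$ and $\mathcal K_\alpha$. So $dX(H)$ and $dX(\mathcal K_\alpha)$ are invariant under all the matrices $J_\alpha^{-1}Q$. Each is therefore $0$ or $\mathbb R^p$, and $dX(H)=\mathbb R^p$.

Since $Dz\,\mathcal K\subset\mathcal K$ for all sections at all points, $\mathcal K$ has affine leaves. The leaf through $\alpha$ is open in $\alpha+\mathcal K_\alpha=\mathcal K_\alpha$. If $dX(\mathcal K_\alpha)=\mathbb R^p$, then $\mathcal K_\alpha$ would be an admissible subspace smaller than $A$. Hence $dX(\mathcal K_\alpha)=0$.

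Now $\mathbb R^p$ is a quotient of the inner product space $H/\mathcal K_\alpha$. By (12), it inherits an inner product, with matrix $\Gamma\succ0$, for which all $J_\alpha^{-1}Q$ are self-adjoint. That is, $\Gamma J_\alpha^{-1}Q$ is symmetric for every symmetric $Q$.

Taking $Q=I$ shows that $\Gamma J_\alpha^{-1}$ is symmetric. It then commutes with all symmetric matrices, so it is a nonzero multiple of $I$. Thus $J_\alpha$ is symmetric and definite, contrary to the choice of $O$. This proves Theorem 2. ∎

## V. Proof of Theorem 3

### A. Lower bound

Suppose that $q<p+p_1p_2$. Take as data the vertices of a small simplex around $(\Sigma,0)$. Their positive compositions form an open cone in the space of triples $\alpha=(t,J,b)$, with $X=J^{-1}b$.

Choose $\alpha$ near which $da$ has constant rank, and put $K=\ker da_\alpha$. By Lemma 2, $a$ and $\sigma$ have the same level sets, and the one through $\alpha$ is locally $\alpha+K$. Moreover,

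$$K\subset\ker dX=\{(t',J',b'):J'X=b'\},$$

with codimension at most $q-p$ in this space.

Write $J=P^T\Sigma P$. The triples $(0,J',J'X)$ with

$$J'=P^T\begin{pmatrix}0&Z^T\\Z&0\end{pmatrix}P$$

form a subspace of $\ker dX$ of dimension $p_1p_2$. It therefore contains a nonzero $\gamma\in K$. The corresponding matrix $J^{-1}J'$ is similar to a nonzero skew-symmetric matrix, so it has an eigenvalue $-\mathrm i\theta$ with $\theta>0$.

Take $\gamma$ small and put $\beta_\pm=(\alpha\pm\gamma)/2$. At $\alpha$ and $\beta_\pm$, the map $\sigma$ has the same value. Its derivatives there have the same kernel $K$ and, by the constant rank theorem, the same range $T$.

Define linear maps $N_\pm$ on $T$ by $N_\pm\,d\sigma_{\beta_\pm}=d\sigma_\alpha$. The derivative of the output map is a surjection $\pi:T\to\mathbb R^p$ with $\pi\,d\sigma=dX$ at all three points. Hence

$$\pi N_\pm=\tfrac12(I\pm J^{-1}J')\,\pi .$$

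Let $\zeta=e^{\mathrm i\varphi}$ be the $R$-th root of unity with the least positive angle $\varphi$. For large $R$, the map $\zeta N_++\bar\zeta N_-$ has the eigenvalue

$$\rho=\cos\varphi+\theta\sin\varphi>1.$$

Let $v$ be a corresponding complex eigenvector.

Form a network of groups $(\pm,l)$, $l\in\mathbb Z_R$, with compositions $\beta_\pm$. Let $W_0$ be the clique matrix that joins $(+,l)$ with $(-,l)$, and put $W_\eta=(1-\eta)W_0+\eta\Pi$. Let $\mathcal A_\eta$ be the Jacobian of one round with $W_\eta$ at the fixed point. Let $\mathcal R$ be the relabeling $(\mathcal Rw)_{\pm,l}=w_{\pm,l\pm1}$, and put $w_{\pm,l}=\zeta^lv$.

Perturb the compositions of two groups by $O(\varepsilon)$, start each at rest, and merge them. Apply Assumption 3, divide by $\varepsilon$, and let $\varepsilon\to0$. This shows that the linearized clique takes displacements $v_+,v_-\in T$ geometrically to the common displacement $N_+v_++N_-v_-$. Consequently, for some $\lambda<1$,

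$$\|\mathcal A_0^k\mathcal Rw-\rho w\|=O(\lambda^k).\tag{13}$$

Call a vector $e$ *attainable* if, for some $O(\varepsilon)$ perturbation of the weights that preserves the total composition, there are valid states $\sigma+\varepsilon e+o(\varepsilon)$. Since $\sum_l\zeta^l=0$, the real and imaginary parts of $w$ are attainable, by putting perturbed groups at rest. The maps $\mathcal R$ and $\mathcal A_\eta$ preserve attainability. Here the $O(\varepsilon)$ change in the mixing matrix acts on an $O(\varepsilon)$ disagreement and is negligible.

Let $\mathcal V$ be the complex span of the attainable vectors. Relabeling agents between rounds amounts to permuting the mixing matrix, and $\|W_\eta-\Pi\|\le1-\eta$. For $\eta>0$, Assumption 3 therefore shows that $\mathcal A_\eta$ and each $\mathcal A_\eta^k\mathcal R$, $k\ge1$, have spectral radius below one on $\mathcal V$. At $\eta=0$ these radii are at most one.

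It follows that, on $\mathcal V$,

$$|\det(\rho I-\mathcal A_0^k\mathcal R)|\ge(\rho-1)^{\dim\mathcal V}.$$

All singular values of this matrix are bounded by a polynomial in $k$, and the smallest is $O(\lambda^k)$ by (13). The determinant thus tends to zero, a contradiction.

### B. Upper bound

Write

$$J_u=\begin{pmatrix}H_u&A_u^T\\A_u&-G_u\end{pmatrix},\qquad P(Z)=\begin{pmatrix}I&0\\Z&I\end{pmatrix},$$

and let bars denote weighted averages. Put $Z^\star=\bar G^{-1}\bar A$, so that $\|Z^\star\|\le1/4$. Define

$$D_u(Z)=\operatorname{diag}\big(H_u+A_u^TZ+Z^TA_u-Z^TG_uZ,\ G_u\big).$$

For $\|Z\|\le1/2$ we have $D_u(Z)\succeq0.3I$. Also $\Sigma P(Z^\star)^T\bar JP(Z^\star)=\bar D(Z^\star)$. The saddle point is therefore $P(Z^\star)\xi^\star$, where $\bar D(Z^\star)\xi^\star=\Sigma P(Z^\star)^T\bar b$.

Each agent keeps dual variables $Y_i,y_i$, initially zero, and sends

$$Z_i=G_i^{-1}(Y_i+A_i),\qquad \xi_i=D_i(\tilde Z_i)^{-1}\big(y_i+\Sigma P(\tilde Z_i)^Tb_i\big).$$

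Here $Z\mapsto\tilde Z$ is a smooth map into $\{\|Z\|\le1/2\}$ that is the identity on $\{\|Z\|\le1/3\}$ and has compact support. Both dual variables are updated as in (2) with $c=1/10$, and the output is $P(\tilde Z_i)\xi_i$. The message has $p_1p_2+p$ entries, and Assumption 1 holds.

In a valid state, both dual variables have zero weighted sum. By Lemma 3, $Z_i\to Z^\star$ linearly. With $\tilde Z_i$ replaced by $Z^\star$, Lemma 3 also makes the second recursion a contraction in a fixed quadratic norm.

The actual recursion differs from that contraction by $O\big(\max_i\|Z_i-Z^\star\|\,(1+\|y-y^\star\|)\big)$. The discrete Gronwall inequality now gives Assumption 3. ∎

## VI. Example: PANDA with long windows

PANDA iterates $x(k+1)=\nabla f^*(y(k))$, $z(k+1)=W(k)z(k)+x(k+1)-x(k)$ and $y(k+1)=y(k)-c(x(k+1)-z(k+1))$, from $x(0)=z(0)=0$.

Take two agents with $f_i(x)=x^2/2$ and $y(0)=(1,-1)$. Let $W(k)=\Pi$ for $k=B-1,2B-1,\dots$, and $W(k)=I$ otherwise. The assumptions of [1] hold with $\delta=0$. Put $e=x-z$. From one mixing round to the next, the first agent's variables satisfy

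$$\begin{pmatrix}y\\e\end{pmatrix}\mapsto\begin{pmatrix}1-cB&-c^2B\\1&c\end{pmatrix}\begin{pmatrix}y\\e\end{pmatrix}.$$

The characteristic polynomial equals $2+2c-cB$ at $-1$. For $B>2+2/c$, there is thus an eigenvalue below $-1$. The starting vector $(1,0)$ is not an eigenvector, so the iterates diverge.

The step-size in Theorem 1 of the arXiv version of [1] must therefore depend on $B$. The dependence is lost in its Lemma 9, whose inequality fails for $B>1$. Lemma 3 shows that dual ascent without tracking needs no such restriction.

## VII. Conclusion

For continuous time-invariant methods with a graph-independent fixed point, convergence in a bounded number of connectivity periods forces the limit message to minimize a sum of local costs. For the equations (5), with arbitrary weights and smooth limit messages of any finite length, only convex minimization remains. Dual ascent already solves that case with one vector per round. A method for general smooth saddle-point problems must give up one of these properties, for example by using knowledge of the network's timing. Whether history-dependent limit states and finite memory suffice to avoid this is left open.
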